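# Parameterized Approximation Schemes for Clustering Uncertain Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study clustering in undirected graphs whose edges exist independently with given probabilities. The $k$-center problem maximizes the minimum probability that a node is connected to its center. The best guarantee known without exhaustive search is $\mathrm{OPT}^2$. We show that, given an oracle for connection probabilities, a clustering with exactly $k$ centers and failure probability at most $(1+\epsilon)(1-\mathrm{OPT})$ can be found in time $(2k)^{O_\epsilon(k)}n$ on every $n$-node graph. Without the oracle, a sampling algorithm obtains the same guarantee at an extra cost roughly proportional to $1/(1-\mathrm{OPT})$, and it obtains $\mathrm{OPT}-\epsilon$ in near-linear time for fixed $k$ and $\epsilon$. With the oracle, we also obtain parameterized approximation schemes for $k$-median and for every efficiently computable monotone norm of the failure probabilities.

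These results follow from one structure theorem: disconnection probabilities form a metric of bounded scatter dimension, uniformly over all graphs. Its proof rests on a new monogamy inequality for separation probabilities. The proof also uses compactness, so the dependence on $\epsilon$ is not explicit.

## 1. INTRODUCTION

Wireless links fail, protein interactions are observed with limited confidence, and social ties are inferred from noisy logs. Such data are commonly modeled as an *uncertain graph*, in which every edge exists independently with its own probability. Ceccarello et al. [6] proposed to cluster such a graph by choosing $k$ centers and assigning each node to a center that it is likely to reach. The $k$-center problem maximizes the minimum connection probability $KC$, and the $k$-median problem maximizes the average connection probability $KM$.

Han et al. [13] gave a $(1-1/e)$-approximation for $k$-median. For $k$-center they obtained $KC\ge \mathrm{OPT}^2$ by a reduction to metric $k$-center, and they conjectured that this guarantee is optimal.

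**Limitations of Prior Art.** The existing guarantees are far from the optimum even when $k$ is small. If $\mathrm{OPT}=0.5$, they allow $KC=0.25$. If $\mathrm{OPT}=0.999$, as in gateway placement for a reliable network, they allow about twice the optimal failure rate. To our knowledge, the only way to do better has been to try all $\binom nk$ sets of centers.

In a general metric this cannot be helped. Beating factor 2 for $k$-center is as hard as Dominating Set, for which no $f(k)\,\mathrm{poly}(n)$ algorithm is expected. Known approximation schemes therefore assume structure, such as planarity or bounded doubling dimension [1]. An uncertain graph can have any topology, and appears to offer no such structure.

**Contributions.** We show that independence of the edges supplies the structure. Table 1 summarizes the consequences for $k$-center.

First, we prove that the metric $\rho(u,v)=\Pr[u\text{ is not connected to }v]$ has bounded scatter dimension in the sense of Abbasi et al. [1] (Theorem 1). The bound depends only on the accuracy $\epsilon$. It does not depend on the graph, the edge probabilities, or the scale of the distances.

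Second, we prove two results on random subgraphs that lead to this theorem. One is a monogamy inequality for separation probabilities (Theorem 2). The other says that an exchangeable limit of component partitions has at most one nontrivial block (Theorem 3).

Third, we derive approximation schemes with *relative* error in the failure probability. With an oracle, they cover $k$-center (Theorem 4) and monotone norms, including $k$-median (Theorem 5). Without an oracle, they cover $k$-center (Theorem 7).

Finally, a short reduction confirms the conjecture of [13] for polynomial time when $k$ is unbounded. It also shows that exponential dependence on $k$ is necessary under the Exponential Time Hypothesis (Theorem 6).

**Table 1: Guarantees for $k$-center** ($n$ nodes, $m$ edges, $r^*=1-\mathrm{OPT}$; constants in $O_\epsilon$ are not explicit)

| | Guarantee | Time |
|---|---|---|
| [13], sampling | $KC\ge(1-\epsilon)\mathrm{OPT}^2$ | $\tilde O\big((kn+m)/(\epsilon\,\mathrm{OPT})^2\big)$ |
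| exhaustive search, oracle | $KC=\mathrm{OPT}$ | $n^{k+O(1)}$ |
| this work, oracle | $1-KC\le(1+\epsilon)r^*$ | $(2k)^{O_\epsilon(k)}n$ |
| this work, sampling ($r^*>0$) | $1-KC\le(1+\epsilon)r^*$ | $\tilde O_\epsilon\big((m+(2k)^{O_\epsilon(k)}n)/r^*\big)$ |
| this work, sampling | $KC\ge \mathrm{OPT}-\epsilon$ | $\tilde O_\epsilon\big(m+(2k)^{O_\epsilon(k)}n\big)$ |

## 2. PRELIMINARIES

### 2.1 Problem Definition

An uncertain graph $G=(V,E,p)$ is a finite undirected graph with $n$ nodes, $m$ edges and probabilities $p:E\to(0,1]$. A *sample* keeps each edge $e$ independently with probability $p(e)$.

We write $u\sim v$ if $u$ and $v$ are connected in the sample. For node sets, $A\sim B$ means that some node of $A$ is connected to some node of $B$, and $A|B$ is the complementary event. The event $A|B|C$ means that the three sets are pairwise separated. Juxtaposition denotes union, and $\Pr_{\mathcal E}$ denotes probability conditioned on $\mathcal E$. For four distinct nodes, let
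$$\mathrm{split}(ab,cd)=\{a\sim b,\ c\sim d,\ a\not\sim c\}.$$

By the union bound, $\rho(u,v)=\Pr[u\not\sim v]$ satisfies the triangle inequality. An *oracle* returns any value of $\rho$ in unit time.

DEFINITION 1. *A $k$-clustering chooses $k$ centers and assigns every node $v$ to a center $c(v)$. Let $KC=1-\max_v\rho(v,c(v))$ and $KM=1-\frac1n\sum_v\rho(v,c(v))$. The $k$-center and $k$-median problems maximize $KC$ and $KM$, respectively. We write $\mathrm{OPT}$ for the $k$-center optimum and $r^*=1-\mathrm{OPT}$.*

DEFINITION 2. *For $\epsilon,r>0$, an $(\epsilon,r)$-ladder of length $N$ is a sequence of node pairs $(x_1,y_1),\dots,(x_N,y_N)$ with*
$$\rho(x_i,y_j)\le r\quad(i<j),\qquad \rho(x_i,y_i)>(1+\epsilon)r .$$

Each $y_j$ is a candidate center that serves all earlier nodes but clearly fails $x_j$. A class of metrics has *bounded scatter dimension* if ladder lengths are bounded in terms of $\epsilon$ alone [1, 5]. Our main result is the following.

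THEOREM 1. *For every $\epsilon\in(0,1)$ there is an integer $N(\epsilon)$ such that no uncertain graph has an $(\epsilon,r)$-ladder of length $N(\epsilon)$, for any $r>0$.*

Independence is essential. Suppose that a sample had two components, with $x_i$ placed by an independent fair coin and $y_i$ placed opposite to $x_i$. Then $\rho(x_i,y_j)=1/2$ for $i\ne j$, while $\rho(x_i,y_i)=1$. So arbitrary random partitions have arbitrarily long ladders.

### 2.2 Existing Results

We use Ramsey's theorem, Chernoff bounds and the following facts.

- **Harris's inequality [14].** Increasing functions of the sample are nonnegatively correlated.
- **Conditional association [4, Theorem 2.1 with $q=1$].** Let $S,T$ be disjoint node sets, and let $K_S$ be the set of sampled edges in components that meet $S$. Conditioned on $S|T$, increasing functions of $K_S$ are nonnegatively correlated.
- **De Finetti and Ryll-Nardzewski [17, Theorem 1.1].** If all subsequences of an infinite real random sequence have the same law, then the sequence is exchangeable. An infinite exchangeable sequence is a mixture of i.i.d. sequences.
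- **Gonzalez's algorithm [12].** Metric $k$-center has a 2-approximation that uses $O(kn)$ distance queries and time.

## 3. INEQUALITIES FOR SEPARATION PROBABILITIES

Throughout this section, $A,B,C,D$ are disjoint nonempty node sets.

LEMMA 1. *Suppose that all $p(e)<1$. For a node $v$, let $\beta=\Pr_{A|B|C}[v\sim B]$ and $\gamma=\Pr_{A|B|C}[v\sim C]$. Then*
$$\Pr\nolimits_{A|BC}[v\sim BC]\ge\beta+\gamma,\qquad \Pr\nolimits_{B|AC}[v\sim B]\le\beta .$$

PROOF. Condition on $A|BC$. The events $v\sim BC$ and $B\sim C$ are increasing in $K_{BC}$. So conditioning further on $B|C$ can only lower the probability of $v\sim BC$, and it makes this probability $\beta+\gamma$.

Now condition on $B|AC$. Given $K_B$, the probability of $A|C$ is computed in the graph with the components meeting $B$ deleted, so it is increasing in $K_B$. Hence conditioning further on $A|C$ can only raise the probability of $v\sim B$. □

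THEOREM 2. *In every uncertain graph,*
$$\Pr[AB|CD]\,\Pr[AC|BD]\,\Pr[AD|BC]\le\Pr[A|BCD]\,\Pr[B|ACD]\,\Pr[C|ABD]\,\Pr[D|ABC].\tag{1}$$
*Moreover, if all $p(e)<1$, and $s,t>1$ satisfy $1/s+1/t=1$, then*
$$\left(\frac{\Pr[A|B|C]}{\Pr[B|AC]}\right)^{s}\left(\frac{\Pr[A|B|C]}{\Pr[C|AB]}\right)^{t}\le\Pr[A|BC].\tag{2}$$

PROOF. By continuity we may assume that all $p(e)<1$, so all separation events have positive probability. Both claims have the form
$$\Phi:=\prod_i\Pr[\mathcal E_i]^{c_i}\le\Pr[A|T],$$
where $T$ is the union of the sets other than $A$. In (1) the exponents are $\pm1$. In (2) they are $s+t$, $-s$ and $-t$. Each $\mathcal E_i$ is a separation event with $A$ inside one of its sides. Let $W_i$ be the union of its other sides.

We use induction on the number of edges. If no edge leaves $A$, the factors cancel and $\Phi=1=\Pr[A|T]$. Otherwise, let $e$ join $A$ to a node $v\notin A$, and write $p=p(e)$.

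*Case $v\in T$.* The presence of $e$ destroys $\mathcal E_i$ if $v\in W_i$, and is irrelevant otherwise. Compared with $G-e$, the right side is multiplied by $1-p$. The left side is multiplied by $(1-p)^\kappa$, where $\kappa=\sum_{i:v\in W_i}c_i$. We have $\kappa=1$ in (1) and $\kappa\in\{s,t\}$ in (2). So the claim follows by induction.

*Case $v\notin T$.* Let $p$ vary over $[0,1]$. At $p=0$ and $p=1$ the claim holds by induction, applied in $G-e$ to $A$ and to $A\cup\{v\}$. The right side is affine in $p$, so it suffices to show that $\Phi$ is convex.

For $p<1$ put $\varphi_i=\Pr_{\mathcal E_i}[v\sim W_i]$. Adding $e$ destroys $\mathcal E_i$ exactly when $v\sim W_i$. Hence $\Pr[\mathcal E_i]$ is affine in $p$, with logarithmic derivative $-\varphi_i/(1-p)$. Therefore
$$\Phi''=\frac{\Phi}{(1-p)^2}\Big[\Big(\sum_i c_i\varphi_i\Big)^2-\sum_i c_i\varphi_i^2\Big].\tag{3}$$

For (1), let $x_B=\Pr_{AB|CD}[v\sim CD]$ and $y_B=\Pr_{B|ACD}[v\sim B]$, and define $x_C,x_D,y_C,y_D$ symmetrically. Lemma 1 for the triple $(AB,C,D)$ gives $x_B\ge y_C+y_D$, and likewise for the other indices. So we may write $x_i=Y-y_i+z_i$, with $Y=y_B+y_C+y_D$ and $z_i\ge0$. Put $Z=\sum z_i$. Then $\sum x_i-\sum y_i=Y+Z$, while
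$$\sum x_i^2-\sum y_i^2=Y^2+2\sum z_i(Y-y_i)+\sum z_i^2\le(Y+Z)^2 .$$

For (2), let $x=\Pr_{A|B|C}[v\sim BC]=\beta+\gamma$, and put
$$\xi=x-\Pr\nolimits_{B|AC}[v\sim B],\qquad \eta=x-\Pr\nolimits_{C|AB}[v\sim C].$$
Lemma 1 gives $\xi\ge\gamma$ and $\eta\ge\beta$, so $x\le\xi+\eta$. We have $\sum c_i\varphi_i=s\xi+t\eta$. Since $s+t=st$,
$$\sum c_i\varphi_i^2=s\xi(2x-\xi)+t\eta(2x-\eta)\le s\xi^2+t\eta^2+2st\,\xi\eta\le(s\xi+t\eta)^2 .$$
In both cases (3) is nonnegative. □

Inequality (2) shows that two nodes reach a set almost independently, unless they tend to reach each other while missing the set.

LEMMA 2. *Let $S$ be a nonempty node set and let $x,x'\notin S$ be distinct. Put $u=\Pr[x\sim x',\,x\not\sim S]$. Then*
$$\mathrm{Cov}(1_{x\sim S},1_{x'\sim S})\le2\sqrt{u\,\Pr[x'\not\sim S]} .$$

PROOF. By continuity assume that all $p(e)<1$. Let $X=\Pr[x\not\sim S]$, $Y=\Pr[x'\not\sim S]$ and $W=\Pr[xx'|S]$. Then $\Pr[x|x'|S]=W-u$, and the covariance is $W-XY$.

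Apply (2) to $(x,x',S)$, using $\Pr[x|x'S]\le X$ and $\Pr[x'|xS]\le Y$. Taking $s$-th roots gives
$$W(1-u/W)^t\le YX^{1-1/t}.$$
The left side is at least $W-tu$ by Bernoulli's inequality. The right side is at most $Y(X+1/t)$ by the AM–GM inequality. So $W-XY\le tu+Y/t$ for all $t>1$. Since $u\le Y$, optimizing over $t$ proves the lemma. □

## 4. BOUNDING THE LENGTH OF LADDERS

We first study symmetric limits of uncertain graphs (Sections 4.1 and 4.2). We then return to finite graphs at every scale $r$ (Section 4.3), and prove Theorem 1 (Section 4.4).

### 4.1 Limits and Hubs

Call a random partition of a countable set of labels *attainable* if its restriction to each finite set of labels is a limit in law of partitions that samples of uncertain graphs induce on labeled nodes. Distinct labels may be placed on distinct nodes, by attaching pendant edges of probability 1. We write $\sim$ for lying in the same block.

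Attainability is preserved under restriction, relabeling and limits in law. By continuity, (1) and Lemma 2 hold for attainable partitions.

LEMMA 3. *Consider random partitions of finite ordered sets whose sizes tend to infinity. One can pass to a subsequence, and to subsets whose sizes tend to infinity, so that the restricted partitions, relabeled $1,2,\dots$ in order, converge in law to an exchangeable partition of $\mathbb N$.*

PROOF. Fix $j$. For each $t\le j$, color the $t$-subsets by the law of their partition, rounded to precision $1/j$. By Ramsey's theorem, every large enough set has a $j$-subset that is homogeneous for all these colorings. Let $j\to\infty$ and pass to a convergent subsequence.

The limit has the same law on every increasing subsequence of $\mathbb N$. Give its blocks independent uniform marks in $[0,1]$. The sequence of marks of the labels is exchangeable by Ryll-Nardzewski's theorem, and it determines the partition. □

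Informally, a *hub* is a node that is almost certain to reach a fixed set. Monogamy implies that only boundedly many hubs can be far from one another.

LEMMA 4. *Let $\eta\in(0,1]$ and $\theta=\frac12(\eta/4)^6$. For every $s$ there is $K$ such that no attainable partition has a set $S$ of $s$ labels and further labels $h_1,\dots,h_K$ with*
$$\Pr[h_i\not\sim h_j]\ge\eta\quad(i\ne j),\qquad\Pr[h_i\not\sim S]\le\theta .$$

PROOF. Suppose that such partitions exist for all $K$. In any set of hubs, at most $s$ can be connected to $S$ and to no other hub of the set. So among $3\ell+1$ hubs, the expected number connected to none of the others is at most $s+(3\ell+1)\theta$.

Apply Lemma 3 to the hubs. We get an exchangeable attainable partition of $\mathbb N$ with $\Pr[1\not\sim2]\ge\eta$. For disjoint $\ell$-sets $B,C,D$ and a further label $x$, it satisfies
$$\Pr[x|BCD]\le\theta+\frac{s}{3\ell+1}.\tag{4}$$

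Let $a_j$ be the probability that $j$ given labels outside $CD$ are all separated from $CD$. Inequality (1) with $A=\{x\}$ gives
$$a_{\ell+1}^3\le\Pr[x|BCD]\,a_\ell^3 .$$
By de Finetti's theorem, $a_j=\mathbb E[U^j]$ for a random variable $U\in[0,1]$. Hence $a_{\ell+1}\ge a_\ell^{1+1/\ell}$.

To bound $a_\ell$, color each block red or blue by a fair coin. The colors of the labels are i.i.d. given a random red probability $\zeta$, and $\mathbb E[\zeta(1-\zeta)]=\Pr[1\not\sim2]/4\ge\eta/4$. If $B$ is red and $CD$ is blue, then $B|CD$. So by Jensen's inequality,
$$a_\ell\ge\mathbb E[\zeta^\ell(1-\zeta)^{2\ell}]\ge\mathbb E[(\zeta(1-\zeta))^{2\ell}]\ge(\eta/4)^{2\ell}.$$
Thus $\Pr[x|BCD]\ge a_\ell^{3/\ell}\ge2\theta$. This contradicts (4) for large $\ell$. □

### 4.2 Exchangeable Limits Have One Nontrivial Block

THEOREM 3. *Every exchangeable attainable partition $\Pi$ of $\mathbb N$ satisfies $\Pr[\mathrm{split}(12,34)]=0$. Equivalently, almost surely at most one block has more than one element.*

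The idea is as follows. We explore the component of a label until that label has become a hub. By Lemma 2, the exploration reveals almost nothing about the other labels. If there were two large blocks, it could not decide which of them the new hub joins. The new hub would then be far from all earlier hubs, and repeating the step would contradict Lemma 4.

PROOF. Suppose that $d=\Pr[\mathrm{split}(12,34)]>0$. Put
$$\eta=d^2/32,\qquad\theta=\tfrac12(\eta/4)^6,\qquad\zeta=\theta d^2/128 .$$
The probability that label $1$ is not a singleton but is separated from $\{2,\dots,s+1\}$ tends to $0$ as $s\to\infty$. By exchangeability we can therefore fix $S=\{1,\dots,s\}$, with $s\ge2$, such that
$$\Pr[x\text{ is not a singleton},\ x\not\sim S]\le\zeta\qquad(x>s).\tag{5}$$

A *$j$-extension* is an attainable partition of $\mathbb N\cup\{h_1,\dots,h_j\}$ that has the law of $\Pi$ on $\mathbb N$ and satisfies the hub inequalities of Lemma 4. The partition $\Pi$ is a $0$-extension. We show that a $j$-extension yields a $(j+1)$-extension, which contradicts Lemma 4.

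Let $P^*$ be the law of a $j$-extension, and fix $M\ge s$. Put
$$H=\{h_1,\dots,h_j\},\qquad W=S\cup H,\qquad W_M=\{1,\dots,M\}\cup H .$$
It suffices to find an uncertain graph with labeled nodes $W_M\cup\{x\}$ such that:

- its law on $W_M$ is within $1/M$ of $P^*$ in total variation;
- $\Pr[x\not\sim S]\le\theta$, and $\Pr[x\not\sim h_i]\ge\eta$ for all $i$.

Indeed, a subsequential limit as $M\to\infty$, with $h_{j+1}=x$, is then a $(j+1)$-extension.

*Step 1: A measure of indecision.* For a partition $\pi$ of $W$ and a block $T$ of $\pi$, let $\mathcal A^x_{\pi,T}$ be the event that $W$ is partitioned as $\pi$ and $x\sim T$. For any law $P$ define
$$\Gamma_x(P)=\sum_{\pi:\,P^*[\pi]>0}\frac1{P^*[\pi]}\sum_{T\ne T'}P[\mathcal A^x_{\pi,T}]\,P[\mathcal A^x_{\pi,T'}],$$
where the inner sum runs over ordered pairs of blocks of $\pi$.

Suppose that $P[\pi]\le2P^*[\pi]$ for every $\pi$ in this sum. Then
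$$\Gamma_x(P)\le2P[x\sim W],\qquad\Gamma_x(P)\le4P[x\not\sim h_i]\quad(i\le j).\tag{6}$$
Both bounds use $\sum_TP[\mathcal A^x_{\pi,T}]\le P[\pi]$. The second also uses that one of $T,T'$ does not contain $h_i$.

We claim that all but finitely many $x\in\mathbb N$ satisfy
$$\Gamma_x(P^*)\ge d^2/4.\tag{7}$$
For fixed $\pi$, let $q_T=P^*[\mathcal A^x_{\pi,T}]/P^*[\pi]$ and $q=\sum_Tq_T$, and let $T_x(\pi)$ maximize $q_T$. Then
$$\sum_{T\ne T'}q_Tq_{T'}=\sum_Tq_T(q-q_T)\ge(q-q_{T_x(\pi)})^2 .$$
By Jensen's inequality, $\Gamma_x(P^*)\ge e_x^2$. Here $e_x$ is the probability that $x$ is connected to a block of the realized partition $\pi$ other than $T_x(\pi)$.

Suppose that distinct $x,x'>s$ have the same function $T_x=T_{x'}$. On $\mathrm{split}(x1,x'2)$ they are connected to different blocks of $\pi$, so $e_x+e_{x'}\ge d$. There are finitely many such functions, and (7) follows.

*Step 2: Choosing $x$.* At most $j$ singletons of $\mathbb N$ can be connected to $H$. So all but finitely many $x$ also satisfy
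$$P^*[x\text{ is a singleton in }\mathbb N,\ x\sim H]\le\zeta.\tag{8}$$
Let $L$ be large. Below, $o(1)$ refers to $L\to\infty$ with $P^*$ and $M$ fixed.

Choose a set $R$ of $L$ labels greater than $M$ that satisfy (7) and (8). Let $S'$ consist of $W_M$ and $L$ further labels from $\mathbb N\setminus R$. For distinct $x,x'\in R$, exchangeability of $x'$ with these $L$ labels gives $P^*[x\sim x',\,x\not\sim S']\le1/(L+1)$. By Lemma 2,
$$\mathrm{Var}\Big(\frac1L\sum_{x\in R}1_{x\sim S'}\Big)\le\frac1L+\frac2{\sqrt L}.$$

Let $\mathcal U$ be the finite family of events on the partition of $W_M$ that are preserved by merging blocks, and put $F=\sum_{U\in\mathcal U}1_U$. By Cauchy–Schwarz, some $x\in R$ has $\mathrm{Cov}(F,1_{x\sim S'})\le o(1)$.

Choose an uncertain graph whose law $P_0$ on $S'\cup\{x\}$ is within $1/L$ of $P^*$ in total variation. By Harris's inequality, each $U$ contributes a nonnegative term to this covariance. Together with (5), (7) and (8), this gives, under $P_0$,
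$$\mathrm{Cov}(1_U,1_{x\sim S'})=o(1)\quad(U\in\mathcal U),\tag{9}$$
$$\Gamma_x(P_0)\ge d^2/4-o(1),\qquad P_0[x\sim S',\,x\not\sim S]\le2\zeta+o(1).\tag{10}$$
Replace each edge by a path with the same total probability, so that every edge has probability at least $1-\theta/4$.

*Step 3: Exploring from $x$.* Reveal, one at a time, the edges that touch the currently known component of $x$. Let $P_t$ be the conditional law after $t$ steps. It is again the law of an uncertain graph. Put $Y_t=P_t[x\not\sim S']$.

Stop at the first time $\tau$ at which $Y_t\le\theta/2$ or the component is fully explored. An absent edge cannot decrease $Y_t$, and a present edge decreases it by at most $\theta/4$. So either $\tau=0$, or $Y_\tau\ge\theta/4$ for every outcome.

We claim that
$$\mathbb E\big|P_\tau[U]-P_0[U]\big|=o(1)\qquad(U\in\mathcal U).\tag{11}$$
This is trivial if $\tau=0$. Otherwise, let $P_\infty$ be the conditional law after the whole component has been explored, and put
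$$\Delta=(P_0[U]-P_\infty[U])\,1_{x\not\sim S'}.$$
On $x\not\sim S'$ the component avoids $W_M$. Then $P_\infty[U]$ is the probability of $U$ in a subgraph, so $\Delta\ge0$. Also, $\mathbb E\Delta$ is the covariance in (9).

By Harris's inequality for $P_\tau$, the conditional expectation of $\Delta$ at time $\tau$ is
$$P_0[U]\,Y_\tau-P_\tau[U,\ x\not\sim S']\ \ge\ Y_\tau\,(P_0[U]-P_\tau[U]).$$
It is also nonnegative. Hence $\mathbb E(P_0[U]-P_\tau[U])_+\le4\,\mathbb E\Delta/\theta=o(1)$. Since $\mathbb EP_\tau[U]=P_0[U]$, this proves (11).

Call an outcome *good* if $P_\tau$ is within $1/M$ of $P^*$ on $W_M$ and satisfies the hypothesis of (6). The indicator of any single partition of $W_M$ is the difference of two indicators from $\mathcal U$. So (11) shows that the outcome is good with probability $1-o(1)$.

*Step 4: Indecision survives.* Consider the martingales $f_t=\sum_{U\in\mathcal U}P_t[U]$ and $g_t=P_t[x\sim W]$. When an edge $e$ is about to be revealed, let $\partial$ denote the value of a martingale if $e$ is present minus its value if $e$ is absent. Then $\partial f$ is at least the conditional probability that adding $e$ changes the partition of $W$.

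Let $Q_t=P_t[\mathcal A^x_{\pi,T}]$. Adding $e$ can destroy $\mathcal A^x_{\pi,T}$ only by changing the partition of $W$. It can create this event only by changing that partition or by newly connecting $x$ to $W$. Thus
$$-\partial f\le\partial Q\le\partial f+\partial g .$$
For two such martingales it follows that $\partial Q\,\partial Q'\ge-\partial f\,(\partial f+\partial g)$.

Multiply by $p(e)(1-p(e))$, sum over the steps, and take expectations. By orthogonality of martingale increments and (11),
$$\mathbb E[Q_\tau Q'_\tau]-Q_0Q'_0\ \ge\ -\mathrm{Var}(f_\tau)-\mathrm{Cov}(f_\tau,g_\tau)\ \ge\ -o(1).$$
The weights in $\Gamma_x$ do not depend on $L$. So (10) gives $\mathbb E\,\Gamma_x(P_\tau)\ge d^2/4-o(1)$.

*Step 5: The new hub.* The quantity $\Gamma_x$ is bounded independently of $L$, and by (6) it is at most 2 on good outcomes. Hence, with probability at least $d^2/16-o(1)$, the outcome is good and $\Gamma_x(P_\tau)\ge d^2/8$.

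By (10) and Markov's inequality, the event $P_\tau[x\sim S',\,x\not\sim S]>\theta/2$ has probability at most $4\zeta/\theta+o(1)=d^2/32+o(1)$. So for large $L$ there is a good outcome with
$$\Gamma_x(P_\tau)\ge d^2/8,\qquad P_\tau[x\sim S',\,x\not\sim S]\le\theta/2 .$$

For this outcome, (6) gives $P_\tau[x\not\sim h_i]\ge\eta$ for all $i$. It also gives $P_\tau[x\sim W]>0$, so $Y_\tau<1$. A fully explored component has $Y_\tau\in\{0,1\}$, so $Y_\tau\le\theta/2$ under either stopping rule. Therefore $P_\tau[x\not\sim S]\le\theta$, and $P_\tau$ describes the required graph. □

### 4.3 Passing to Every Scale

Theorem 3 says nothing when all failure probabilities tend to zero. In that regime monogamy applies directly.

LEMMA 5. *For every $\eta>0$ and $M$ there is $N$ with the following property. For every $r>0$, any $N$ nodes of an uncertain graph with pairwise distances $\rho\le r$ include $M$ nodes such that $\Pr[\mathrm{split}(ab,cd)]\le\eta r$ for all distinct $a,b,c,d$ among them.*

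PROOF. Otherwise there are counterexamples with $N\to\infty$ and scales $r_N$. We may assume that $r_N\le1$ and that $r_N$ converges.

If the limit is positive, apply Lemma 3 to the component partitions. By Theorem 3, all split probabilities among the first $M$ selected nodes tend to zero, which is a contradiction.

If $r_N\to0$, apply Lemma 3 to the common refinement of $\lceil1/r_N\rceil$ independent samples. Fix four of the first $M$ selected nodes. In a single sample, let
$$\alpha(ab,cd)=\Pr[a\not\sim b\text{ or }c\not\sim d]\le2r_N .$$
In the common refinement, the event $\{a\sim b,\ c\sim d\}$ has probability $\exp(-\alpha(ab,cd)/r_N+o(1))$. The limit is exchangeable, so the values of $\alpha$ for the three pairings differ by $o(r_N)$.

Now
$$\Pr[\mathrm{split}(ab,cd)]=1-\alpha(ab,cd)-\Pr[a\sim b\sim c\sim d].$$
So the three split probabilities also differ by $o(r_N)$. By (1), their product is at most $r_N^4$. Hence all three are $o(r_N)$, which is again a contradiction. □

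### 4.4 Proof of Theorem 1

Put
$$\ell=\lceil(36/\epsilon^3)^2\rceil,\qquad L=2\ell(\ell+1),\qquad s=4L^4 .$$
Consider an $(\epsilon,r)$-ladder of length $N$. The nodes $x_1,\dots,x_{N-1}$ are distinct and lie within $r$ of $y_N$, so their pairwise distances are at most $2r$.

Since $(1+\epsilon)r<1$, we have $1-r>\epsilon/2$. Harris's inequality, applied through $y_N$, gives
$$\Pr[x_i\sim x_j]\ge\epsilon^2/4\qquad(i,j<N).\tag{12}$$
If $N$ is large enough in terms of $\epsilon$, Lemma 5 selects $s+L$ of these nodes whose split probabilities are all at most $r/(\ell s^2)$.

*Choosing a reference set.* Divide the selected nodes at random into a set $S$ of size $s$ and a set $R$ of size $L$. Put $u(x,x')=\Pr[x\sim x',\,x\not\sim S]$.

Let $x$ be a selected node and let $T\not\ni x$ be a set of $s+1$ selected nodes. If $x$ is connected to exactly one node of $T$, it is separated from at least one of two fixed nodes of $T$. This has probability at most $4r$. Averaging over which node of $T$ plays the role of $x'$ shows that $u$ has mean at most $4r/s$. So we can fix a division with
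$$\sum_{x\ne x'\in R}u(x,x')\le r/L^2.\tag{13}$$

The numbers $Y(x)=\Pr[x\not\sim S]$ lie in $[0,2r]$. Hence some $\ell+1$ nodes of $R$ have values within $r/\ell$ of one another. Let $x$ be the last of them in the ladder, let $y$ be its partner, and let $R'$ be the other $\ell$ nodes. Then $\rho(x',y)\le r$ for all $x'\in R'$. By the triangle inequality, $\rho(x,y)\le3r$ and $\Pr[y\not\sim S]\le3r$.

*Comparing $x$ with $x'\in R'$.* A union bound over pairs of nodes of $S$ gives $\Pr[x\sim S,\ x'\sim S,\ x\not\sim x']\le r/\ell$. With Harris's inequality, this yields
$$\Pr[x\sim S]\,\Pr[x'\sim y,\ x'\sim S]\ \le\ \Pr[x\sim y,\ x'\sim S]+r/\ell .$$
Define
$$w(x')=\Pr[x'\sim y,\ x'\not\sim S],\qquad c(x')=\mathrm{Cov}(1_{x\sim y},1_{x'\sim S}).$$
The left side of the inequality is at least $(1-Y(x'))(1-\rho(x',y))-r/\ell-w(x')$. The right side equals $(1-Y(x'))(1-\rho(x,y))+c(x')+r/\ell$. By (12) and the definition of a ladder,
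$$\frac{\epsilon^3r}{4}<(1-Y(x'))\big(\rho(x,y)-\rho(x',y)\big)\le\frac{2r}\ell+w(x')+c(x').\tag{14}$$

*Averaging over $x'$.* Let $J$ count the nodes $x'\in R'$ with $x'\sim y$ and $x'\not\sim S$. We have $J\le1_{y\not\sim S}+J(J-1)$, so (13) gives $\mathbb EJ\le4r$. Thus $w$ has average at most $4r/\ell$.

By Lemma 2 and (13),
$$\mathrm{Var}\Big(\frac1\ell\sum_{x'\in R'}1_{x'\sim S}\Big)\le\frac{2r}\ell+\frac{2\sqrt2\,r}L\le\frac{3r}\ell .$$
Also $\mathrm{Var}(1_{x\sim y})\le3r$. By Cauchy–Schwarz, $c$ has average at most $3r/\sqrt\ell$.

The right side of (14) therefore has average at most $9r/\sqrt\ell\le\epsilon^3r/4$. This contradiction proves Theorem 1. □

## 5. SOLVING THE CLUSTERING PROBLEMS

### 5.1 Algorithms with an Oracle

Fix $\epsilon\in(0,1)$ and put $\epsilon'=\epsilon/4$. We use the branching procedure of [1, 2], which keeps a set $Q_i$ of nodes that the $i$-th center must serve.

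```
Algorithm 1: Branch(r, Q_1, ..., Q_k)
1  for each i, choose a node c_i with ρ(x, c_i) ≤ r for all x in Q_i;
       if some c_i does not exist, return failure
2  if every node is within (1+ε')r of some c_i, return {c_1, ..., c_k}
3  choose a node v that is farther than (1+ε')r from every c_i
4  for i = 1, ..., k, call Branch with v added to Q_i;
       if the call succeeds, return its answer
5  return failure
```

The full algorithm, Search, first runs Gonzalez's algorithm to get a radius $r_0\in[r^*,2r^*]$. If $r_0=0$, it returns that solution. Otherwise it calls Branch with empty sets for every $r=r_0(1+\epsilon')^{-j}\ge r_0/2$, $j\ge0$, and returns the best solution found. Repeated centers are replaced by arbitrary new ones, and each node is assigned to a nearest center.

THEOREM 4. *Given an oracle, Search returns a $k$-clustering with $1-KC\le(1+\epsilon)r^*$ in time $(2k)^{O_\epsilon(k)}n$.*

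PROOF. Follow one branch of the recursion. The nodes added to $Q_i$, each paired with the center $c_i$ at the time of its addition, form an $(\epsilon',r)$-ladder. By Theorem 1, $|Q_i|<N$ for $N=N(\epsilon')$. So there are at most $(kN+1)k^{kN}$ calls, each taking time $O(kNn)$.

If $r\ge r^*$, consider the branch that always adds $v$ to the set indexed by its optimal center. It never fails in line 1, so Branch succeeds. One of the $O(1/\epsilon)$ tested radii lies in $[r^*,(1+\epsilon')r^*]$. The output therefore has radius at most $(1+\epsilon')^2r^*\le(1+\epsilon)r^*$. □

Search does not need to know $N(\epsilon')$, which appears only in the analysis.

Other objectives follow from the framework of Abbasi et al. [1]. They consider any class of finite metrics that is closed under scaling and has bounded scatter dimension. For such a class, they minimize any efficiently computable monotone norm of the distances to $k$ centers within a factor $1+\epsilon$, by a randomized algorithm in time $2^{\tilde O_\epsilon(k)}\mathrm{poly}(n)$. After identifying nodes at distance zero, Theorem 1 shows that the positive multiples of the metrics $\rho$ form such a class.

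THEOREM 5. *Fix $\epsilon\in(0,1)$, and assume an oracle. Every efficiently computable monotone norm of the vector $(\rho(v,c(v)))_{v\in V}$ can be minimized within a factor $1+\epsilon$, with high probability, in time $2^{\tilde O_\epsilon(k)}\mathrm{poly}(n)$. In particular, this applies to the $k$-median failure probability $1-KM$.*

#### 5.1.1 Hardness for Unbounded $k$

The next result concerns algorithms that receive only the graph and $k$.

THEOREM 6. *Fix rationals $q\in(0,1)$ and $0<\gamma<q-q^2$. Suppose that a deterministic algorithm finds a $k$-clustering with $KC>q^2+\gamma$ whenever $\mathrm{OPT}\ge q$. It cannot run in polynomial time unless P = NP. It cannot run in time $2^{o(k)}\mathrm{poly}(n)$ unless the Exponential Time Hypothesis (ETH) fails.*

PROOF. For some constant $\Delta$, Dominating Set on simple graphs of maximum degree $\Delta$ is NP-hard, and under ETH it needs time $2^{\Omega(n_0)}$ on $n_0$ nodes. This follows from the sparsification lemma [16] and the usual reduction from 3-SAT.

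Take an instance with $m_0$ edges and budget $k_0$. Choose a constant $t\ge1$ with $2\Delta q^{3t+1}\le\gamma$, and subdivide every edge $3t$ times. A triple subdivision of one edge raises the domination number by exactly one, so we set $k=k_0+tm_0=O(n_0)$. Give every edge probability $q$. A dominating set of size $k$ yields $\mathrm{OPT}\ge q$.

Let $u,v$ be distinct and nonadjacent in the new graph. At most one simple $u$–$v$ path contains fewer than two original nodes, and it has at least two edges. Every other such path contains a whole subdivided edge, and there are at most $2\Delta$ choices for the first one. Hence
$$\Pr[u\sim v]\le q^2+2\Delta q^{3t+1}\le q^2+\gamma .$$
So the centers of any clustering with $KC>q^2+\gamma$ form a dominating set, and this can be checked directly. □

### 5.2 An Algorithm without an Oracle

THEOREM 7. *Let $\epsilon,\delta,\sigma\in(0,1)$, and put $\lambda=\max\{r^*,\sigma\}$. There is a randomized algorithm that uses no oracle and no knowledge of $r^*$, and that with probability at least $1-\delta$ returns a $k$-clustering with*
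$$1-KC\le\max\{(1+\epsilon)r^*,\ \sigma\}$$
*in time*
$$O_\epsilon\Big(\big(m+(2k)^{O_\epsilon(k)}n\big)\,\frac1\lambda\log\frac n{\delta\lambda}\Big).$$
*In particular, $\sigma=\epsilon$ gives $KC\ge\mathrm{OPT}-\epsilon$ in near-linear time for fixed $k$ and $\epsilon$.*

PROOF. Put $\epsilon_1=\epsilon'/8$. For $z=1,\frac12,\frac14,\dots$, draw
$$\Big\lceil\frac3{\epsilon_1^2z}\ln\frac{4n^2}{\delta z}\Big\rceil$$
samples and store their component labels. Let $\hat\rho$ be the empirical disconnection frequency, which satisfies the triangle inequality. By Chernoff and union bounds, with probability at least $1-\delta$, all pairs in all rounds satisfy
$$|\hat\rho-\rho|\le\epsilon_1\max\{\rho,z\}.\tag{15}$$
Assume this from now on.

In each round, run Gonzalez's algorithm on $\hat\rho$, and let $\hat r_0$ be its radius.

- If $\hat r_0\ge4z$, run Search on $\hat\rho$ and stop.
- Otherwise, if $z\le\sigma/5$, return Gonzalez's solution. By (15), its true radius is at most $5z\le\sigma$.
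- Otherwise, continue to the next round.

Once $z\le r^*/5$, (15) gives $\hat r_0\ge(1-\epsilon_1)r^*\ge4z$. So the algorithm stops with $z\ge\lambda/10$.

Suppose that Search is run. The empirical optimum $\hat r^*$ is at least $\hat r_0/2\ge2z$. By (15), this forces $r^*\ge z$ and $\hat r^*\le(1+\epsilon_1)r^*$.

Every tested radius $r$ is at least $z$. By (15), an $(\epsilon',r)$-ladder for $\hat\rho$ is then an $(\epsilon'/2,\ r/(1-\epsilon_1))$-ladder for $\rho$, because
$$\frac{(1+\epsilon')(1-\epsilon_1)}{1+\epsilon_1}\ge1+\frac{\epsilon'}2 .$$
So the analysis of Theorem 4 applies with $N(\epsilon'/2)$. The true radius of the output is at most
$$(1+\epsilon')^2\,\frac{1+\epsilon_1}{1-\epsilon_1}\,r^*\le(1+\epsilon)r^* .$$

Each sample costs $O(n+m)$, and each distance query costs time proportional to the number of samples. This gives the running time. □

### 5.3 Comparison with Existing Work

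First, the $k$-center guarantee in [6, 13] deteriorates with OPT. Ours is a data-independent factor $1+\epsilon$ on the failure probability, with exactly $k$ centers. It does not conflict with the inapproximability result of [13], which concerns polynomial time and the ratio $KC/\mathrm{OPT}$.

Second, Theorem 6 shows that no polynomial-time algorithm guarantees $\mathrm{OPT}^{2-\kappa}$ for a fixed $\kappa>0$, unless P = NP. So the conjecture of [13] holds for unbounded $k$, while the gap between $\mathrm{OPT}^2$ and OPT can be closed to any fixed additive error in near-linear time for each fixed $k$. Our dependence on $k$ matches the ETH bound up to a logarithmic factor in the exponent.

Third, the algorithms in [6, 13] are practical and were tested on real data. Our results are asymptotic, and we report no experiments.

## 6. RELATED WORK

Abbasi et al. [1] introduced scatter dimension and bounded it for doubling, bounded-treewidth and planar metrics. Bourneuf and Pilipczuk [5] extended this to minor-free graphs; see also Filtser et al. [8]. Those results restrict the graph or the geometry, whereas Theorem 1 allows every graph. The branching procedure is taken from [1] and goes back to Bădoiu, Har-Peled and Indyk [2].

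Feng, Fu and Guo [7] gave a fully polynomial randomized approximation scheme for $\Pr[u\sim v]$. They also showed that relative approximation of $\Pr[u\not\sim v]$ is #BIS-hard, which suggests that the factor $1/\lambda$ in Theorem 7 will be hard to remove.

Section 3 builds on van den Berg, Häggström and Kahn [4]. The superadditivity in Lemma 1 was used by Kozma and Nitzan [18]. Inequality (1) is the percolation analogue of monogamy of mutual information, which is known for minimum cuts [3, 15]. A qualitative form of Lemma 2 was conjectured by Gladkov and Zimin [11]; see [10, Conjecture 10.1]. Steps 3 and 4 in the proof of Theorem 3 are related to Gladkov's decision-tree inequalities [10] and strong FKG inequality [9].

## 7. CONCLUSION

Disconnection probabilities in undirected graphs with independent edges have bounded scatter dimension. As a result, $k$-center has a parameterized approximation scheme on every such graph. Given an oracle, so do $k$-median and all efficiently computable monotone norms of the failure probabilities.

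Our proof gives no explicit value of $N(\epsilon)$. The main open question is whether it is polynomial in $1/\epsilon$. If it is, Search already runs in time $(2k)^{k\,\mathrm{poly}(1/\epsilon)}n$.
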